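# Strategyproof Voting on Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voting on matchings, introduced by Boehmer and Dierking, each of $n$ voters names a matching of a graph and values the outcome by its overlap with that matching. Utilitarian welfare is easy to maximize, but rules that do so can be manipulated. We ask how much welfare survives when voting truthfully must be a dominant strategy and there are no payments. Our main result is a polynomial-time randomized rule that obtains, in expectation, at least $1/400$ of the optimal welfare on every graph and for any number of voters with publicly known weights. For every outcome of its coin flips, the rule is *edge-wise strategyproof*: no lie wins a voter a preferred edge that the truth would have lost. The rule may return non-maximal matchings, and this is unavoidable. Among rules with the same incentive guarantee that always return a maximal matching, the best approximation ratio for equally weighted voters is $\Theta(\sqrt n)$, and it is $\Theta(n)$ without randomization.

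## 1 Introduction

Dana assigns thesis topics to the students of her department. Every member of the examination board sends her a proposed assignment, possibly a partial one, and she implements the assignment that agrees with the proposals most often. One year there are two students, $A$ and $B$, and two topics. One examiner cares only that $A$ gets the first topic, and another only that $A$ gets the second. However Dana breaks the tie, the loser could have won by also proposing to give $B$ the remaining topic. Her rule rewards opinions that nobody holds.

Dana could instead let the examiners take turns in random order, each fixing all of their proposed pairs that are still available. Lying then never pays. But an assignment backed by $\sqrt n$ of the $n$ examiners may usually lose to assignments backed by a single examiner. Must honest ballots cost this much?

Dana's problem is an instance of *voting on matchings* (Boehmer and Dierking, 2026), where voters stand outside the graph and have opinions about the whole matching. That work determines the complexity of welfare maximization, Pareto optimality and Condorcet winners when the preferred matchings are known. To our knowledge, the incentive to report them has not been studied. We examine how three requirements interact.

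**Strategyproofness:** No voter gains by reporting a matching other than their preferred one.

**Social Welfare:** The total overlap with the preferred matchings is within a small factor of the optimum.

**Maximality:** No proposed edge can be added to the outcome.

### 1.1 Our Contributions

Our main incentive notion is *edge-wise strategyproofness*: every preferred edge that a voter can obtain by some report is also obtained by the truthful report. This implies strategyproofness under all three utility models of Boehmer and Dierking. A randomized rule is *universally* edge-wise strategyproof if it is a lottery over such rules. Table 1 summarizes our bounds. Statements marked (★) have their proofs completed in the appendix.

| | All matchings | Maximal matchings |
|---|---|---|
| **Universally edge-wise strategyproof** | between $3/2$ and $400$ [Prop. 4.1, Thm. 3.1] | $\Theta(\sqrt n)$ [Prop. 5.1, Thm. 5.3] |
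| **Deterministic, edge-wise strategyproof** | at most $2n$ [Prop. 5.1]; unbounded if anonymous [Thm. 4.3] | $\Theta(n)$ [Prop. 5.1, Thm. 5.3] |

*Table 1: Best approximation ratio for utilitarian welfare with $n\ge3$ voters. The bound $400$ allows arbitrary public voter weights. The other bounds are for equal weights.*

In Section 3, we show that strategyproofness costs only a constant factor. Our rule decides each edge without reading the rest of its supporters' ballots. Different edges are therefore decided from different profiles, and the difficulty is to make these decisions consistent. We do so with prices that depend on the whole graph but move very little when a voter replaces their entire ballot.

In Section 4, we show that some loss is unavoidable, and that anonymous edge-wise strategyproof rules need randomization to have a bounded ratio. We also show that for matchings in hypergraphs of unbounded rank, no strategyproof rule beats the ratio $n$ of a random dictator. Boehmer and Dierking found that the structure of graph matchings rarely restores tractability. For incentives, it reduces the loss from $n$ to a constant.

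In Section 5, we require maximal outcomes. Edge-wise strategyproofness then forces local dictators, and Dana's turn-taking is optimal up to a constant factor.

### 1.2 Related Work

Our question belongs to approximate mechanism design without money (Procaccia and Tennenholtz, 2013). The closest results concern agents who own disjoint sets of edges with verifiable weights and who may hide some of them. Following Dughmi and Ghosh (2010), Chen, Gravin and Lu (2011) gave a logarithmic approximation for matchings in that model. Cembrano, Klimm, Knaack and Merino (2026) improved it to $6.018$. Both mechanisms are strategyproof in expectation.

The two models are incomparable. Their agents may own adjacent edges. Our voters share edges, can invent preferences, and create the edge weights through their reports. Cembrano et al. rescale the selection probabilities of each agent's edges separately, which is not possible when an edge belongs to many voters. We do share their principle of granting agents in advance whatever a deviation could gain.

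Our rule draws on several other known ideas. Randomly shifted weight classes are standard for weighted matching (Epstein et al., 2011), as is sampling edges and discarding conflicts (Chekuri, Vondrák and Zenklusen, 2014). Ignoring interested parties underlies impartial selection (Holzman and Moulin, 2013), and Hsu et al. (2014) use prices that are insensitive to a single agent. With one weight class, our equation (2) is the monomer–dimer recursion of Heilmann and Lieb (1972) without node deletion. It is then also a quadratic vector equation, whose stability is studied by Ajanki, Erdős and Krüger (2019). We need a version with many classes in which errors do not accumulate, and we prove it directly.

Dictatorship theorems are known for aggregating classifications, including one-to-one assignments (Maniquet and Mongin, 2016; Cailloux et al., 2024; Filmus, 2026). They concern rules that place each object using only the votes on that object. Section 5 assumes neither this independence nor unanimity. It combines option sets (Barberà and Peleg, 1990), the classical argument about decisive coalitions, and a theorem of Sumner (1979).

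## 2 Preliminaries

Let $G=(W,E)$ be a fixed graph and $V$ a set of $n$ voters. Two distinct edges are *adjacent* if they share a node. Voter $v$ has a private preferred matching $M^*(v)$ and submits a *ballot* $P(v)$, which may be any matching of $G$, including the empty one. The tuple $P$ of all ballots is a *profile*. The voters with $e\in P(v)$ are the *supporters* of $e$, and $e$ is *reported* if it has a supporter.

### 2.1 Utilities and Welfare

We use affine utilities $u(v,M)=\alpha_v|M^*(v)\cap M|+\beta_v$. The offsets do not affect incentives, and we set $\beta_v=0$. The weights $\alpha_v$ are public positive integers given in binary; rational weights can be scaled. In Sections 4 and 5, all weights equal $1$.

The *support* of an edge is $w_e=\sum_{v:\,e\in P(v)}\alpha_v$. The welfare of a matching $M$ is $w(M)=\sum_{e\in M}w_e$, and $\mathrm{opt}(P)$ is the largest welfare of any matching. A *rule* $F$ maps profiles to matchings, possibly at random. It has *ratio* at most $\rho$ if $\rho\cdot\mathbb E[w(F(P))]\ge \mathrm{opt}(P)$ for all $P$. It is *anonymous* if permuting the ballots does not change the outcome.

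*Remark.* In the two approval-based models of Boehmer and Dierking, maximizing welfare with fixed tie-breaking is approval voting and hence strategyproof. Our question therefore arises only for affine utilities.

### 2.2 Incentive Concepts

A rule is *strategyproof in expectation* if reporting $M^*(v)$ always maximizes the expected utility of $v$. We mostly work with a stronger notion.

**Definition 2.1 (Edge-Wise Strategyproofness).** A deterministic rule is *edge-wise strategyproof* if a selected edge stays selected whenever one voter switches to a ballot containing that edge. A randomized rule is *universally edge-wise strategyproof* if it draws such a rule independently of the profile.

Applied to a switch from a lie to the truth, the definition says that the truth wins every preferred edge that the lie wins. Truthful voting is thus dominant for every utility that is monotone in $M^*(v)\cap M$. Conversely, if the condition fails for some edge, then a voter who values that edge far above their other edges can manipulate. So the definition is exactly strategyproofness for voters with unknown positive values on their preferred edges.

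## 3 Social Welfare

This section proves our main result.

**Theorem 3.1 (★).** *For every graph and all public voter weights, there is a universally edge-wise strategyproof rule with ratio at most $400$. It runs in polynomial time. For equal weights, it is a lottery over anonymous rules.*

Only the numerical implementation is deferred. To see the obstacle, consider a path with edges $e,f,g$. We would like to select $e$ when $g$ displaces $f$, but the supporters of $e$ can vote on $g$. We therefore measure the competition at each node in a way that these voters can change only slightly.

### 3.1 Prices

Let $J=\lceil\log_2\sum_v\alpha_v\rceil$. Each edge $e$ draws $\theta_e$ uniformly from $(1/2,1]$. The *level* of a reported edge $e$ is the largest $j$ with $\theta_e2^j\le w_e$. It lies in $\{0,\dots,J\}$ and is nondecreasing in $w_e$. An edge of level $j$ satisfies

$$2^{j-1}<w_e<2^{j+1}.\tag{1}$$

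An edge with support $k$ has level at least $j$ with probability

$$r_j(k)=\min\{1,\max\{0,\,2^{1-j}k-1\}\},$$

and level exactly $j$ with probability $h_j(k)=r_j(k)-r_{j+1}(k)$. Unreported edges have no level, and $h_j(0)=0$.

Put $\lambda=1/65$. We define the *congestion* $q^j_x\ge1$ of node $x$ at level $j$ by the system

$$q^j_x=1+\lambda\sum_{xy\in E}\ \sum_{i=j}^{J}\frac{h_i(w_{xy})}{q^i_y}.\tag{2}$$

Thus $x$ counts its edges of level at least $j$, discounting those whose other endpoint is congested. The system depends on the profile but not on the random draws. The next lemma is where we use that ballots are matchings.

**Lemma 3.2.** *System (2) has a unique solution, and $1\le q^J_x\le\dots\le q^0_x\le n+1$. If voter $v$ changes their ballot arbitrarily, then every $\ln q^j_x$ changes by at most $\lambda\alpha_v2^{1-j}$.*

*Proof.* Each node meets at most $n$ reported edges. Hence the right-hand side of (2) defines a map $\Phi$ that sends every vector with entries at least $1$ into the box with entries in $[1,n+1]$. The absolute partial derivatives of $\ln\Phi^j_x$ with respect to the variables $\ln q^i_y$ sum to $1-1/\Phi^j_x\le 1-1/(n+1)$. In logarithmic coordinates, $\Phi$ is therefore a contraction for the maximum norm, so it has a unique fixed point. Monotonicity in $j$ follows from (2).

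Let $w,q$ and $w',q'$ belong to the profiles before and after the change. Fix $j$ and put $\eta=\lambda\alpha_v2^{1-j}$. Let $R$ be the largest of the ratios $q'^{\,i}_x/q^i_x$ and $q^i_x/q'^{\,i}_x$ over all nodes $x$ and levels $i\ge j$. By symmetry, assume that $q'^{\,i}_x=Rq^i_x$ for some $x$ and some $i\ge j$. For a neighbor $y$ of $x$, write

$$g_y(k)=\sum_{s=i}^J\frac{h_s(k)}{q'^{\,s}_y}=\sum_{s=i}^J d_s\,r_s(k),$$

where $d_i=1/q'^{\,i}_y$ and $d_s=1/q'^{\,s}_y-1/q'^{\,s-1}_y$ for $s>i$. The $d_s$ are nonnegative and sum to at most $1$. So $g_y$ is nondecreasing with slope at most $2^{1-j}$.

At most one edge at $x$ gains support, and it gains at most $\alpha_v$. Consequently,

$$Rq^i_x=1+\lambda\sum_{xy\in E}g_y(w'_{xy})\le1+\eta+\lambda\sum_{xy\in E}g_y(w_{xy})\le1+\eta+R(q^i_x-1).$$

The last step uses $1/q'^{\,s}_y\le R/q^s_y$. Cancelling $Rq^i_x$ gives $R\le1+\eta$, so $\ln R\le\eta$. ∎

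The price of an edge is, up to rounding, the sum of the logarithmic congestions of its endpoints. Let $\varepsilon_j=2^{-j}/16$.

**Lemma 3.3 (★).** *From the supports of a profile $P$, one can compute deterministically in polynomial time rational prices $p^j_f(P)$, for all edges $f=xy$ and levels $j$, such that:*

1. *$|p^j_f(P)-\ln(q^j_xq^j_y)|\le1/2500$;*
2. *$p^j_f(P)$ is nonincreasing in $j$;*
3. *changing the ballot of $v$ changes $p^j_f(P)$ by at most $\varepsilon_j\alpha_v$.*

*Proof sketch.* Iterate the contraction from Lemma 3.2. The gap between $4\lambda$ and $1/16$ absorbs the numerical error. ∎

### 3.2 Construction

Let $P^{-e}$ be the profile obtained from $P$ by emptying the ballots of all supporters of $e$. From this profile, $e$ forms a low estimate of its own price and a high estimate of the price of each adjacent edge $f$:

$$\mathrm{low}^j_e=\max_{i\ge j}\big(p^i_e(P^{-e})-\varepsilon_iw_e\big),\qquad \mathrm{high}^j_{e,f}=p^j_f(P^{-e})+\varepsilon_jw_e.$$

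Both estimates are nonincreasing in $j$. Removing the supporters one at a time shows that $|p^j_f(P)-p^j_f(P^{-e})|\le\varepsilon_jw_e$ for every edge $f$. Together with Lemma 3.3(2), this gives

$$p^j_e(P)-2\varepsilon_jw_e\le\mathrm{low}^j_e\le p^j_e(P),\qquad p^j_f(P)\le\mathrm{high}^j_{e,f}\le p^j_f(P)+2\varepsilon_jw_e.\tag{3}$$

**Definition 3.4 (Congestion Rule).** Every edge $e$ draws $\theta_e$ as above and an exponential variable $\xi_e$ of mean $1$. All draws are independent. A reported edge $e$ of level $j$ is selected if and only if

- **(R1)** $\xi_e\ge\mathrm{low}^j_e+5.5$, and
- **(R2)** $\xi_f<\mathrm{high}^i_{e,f}+5$ for every adjacent reported edge $f$ whose level $i$ is at least $j$.

Both tests err in favor of $e$. The gap between the two constants ensures that the outcome is still feasible.

**Lemma 3.5.** *For all values of the random draws, the congestion rule returns a matching and is edge-wise strategyproof.*

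*Proof.* Feasibility: Suppose that adjacent edges $e$ and $f$ of levels $j\le i$ are both selected. By (1), both supports are below $2^{i+1}$, so $2\varepsilon_iw_e$ and $2\varepsilon_iw_f$ are below $1/4$. By (3), test (R1) for $f$ gives $\xi_f>p^i_f(P)+5.25$, while test (R2) for $e$ gives $\xi_f<p^i_f(P)+5.25$. This is a contradiction.

Incentives: Let $e$ be selected, and let $v$ switch to a ballot containing $e$. If $v$ already supported $e$, then neither of the two ballots contains an edge adjacent to $e$. The profile $P^{-e}$ and the supports of $e$ and its adjacent edges are unchanged, and so is the decision on $e$.

Otherwise, $w_e$ grows by $\alpha_v$, and $P^{-e}$ loses the old ballot of $v$. By Lemma 3.3(3), no $\mathrm{low}^j_e$ increases and no $\mathrm{high}^i_{e,f}$ decreases. The level of $e$ does not decrease, so the threshold in (R1) does not increase. No adjacent edge gains support. Hence every edge that is now subject to (R2) was subject to it before, with a level at least as high as its present one. Its threshold has therefore not decreased. Both tests are still passed. ∎

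### 3.3 Approximation

Fix a profile. For an edge $e=xy$, a node $x$ and a level $j$, define

$$\mu^j_e=\frac{\lambda h_j(w_e)}{q^j_xq^j_y},\qquad \ell^j_x=\sum_{e\ni x}\mu^j_e,\qquad L^j_x=\sum_{i\ge j}\ell^i_x.$$

Set $q^{J+1}_x=1$. Subtracting consecutive equations in (2) gives $\ell^j_x=1-q^{j+1}_x/q^j_x$. Hence

$$0\le\ell^j_x<1\qquad\text{and}\qquad \frac1{q^j_x}=\prod_{i\ge j}(1-\ell^i_x)\ge1-L^j_x.\tag{4}$$

In particular, each $\mu^j$ is a fractional matching. To leave room for sampling with finitely many bits, we use only the following properties of the $\xi_e$:

$$0.99\exp(-t)\le\Pr[\xi_e\ge t]\le\exp(-t)\qquad\text{for }0\le t\le2\ln(n+1)+6.\tag{5}$$

Let $\gamma=0.45$.

**Lemma 3.6.** *The probability that $e=xy$ has level $j$ and is selected is at least*

$$\frac1{250}\cdot\frac{h_j(w_e)}{q^j_xq^j_y}\,\exp\big(-\gamma(L^j_x+L^j_y)\big).$$

*Proof.* Call an edge $f$ adjacent to $e$ a *rival* if it has some level $i\ge j$ and $\xi_f\ge p^i_f(P)+5$. By (3), $e$ is selected if it has level $j$, satisfies $\xi_e\ge p^j_e(P)+5.5$, and has no rival. The prices are not random, so the conditions on different edges are independent.

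Since $0.99\exp(-5.5004)>1/250$, the two conditions on $e$ hold with probability at least $h_j(w_e)/(250\,q^j_xq^j_y)$. An adjacent edge $f$ is a rival with probability

$$b_f\le\frac{\exp(-4.9996)}{\lambda}\sum_{i\ge j}\mu^i_f\le0.44\sum_{i\ge j}\mu^i_f.$$

As $\sum_i\mu^i_f\le\lambda$, we have $b_f<0.007$ and thus $1-b_f\ge\exp(-1.01\,b_f)$. Multiplying over all adjacent edges shows that there is no rival with probability at least $\exp(-\gamma(L^j_x+L^j_y))$. ∎

We apply this bound twice. If there is little congestion, the edges of an optimal matching are selected often. If there is much congestion, the edges that cause it provide the welfare.

*Proof of Theorem 3.1.* Lemma 3.5 gives the incentive guarantee. Anonymity for equal weights is immediate from the definition, and the running time is treated in Appendix A.1. It remains to bound the ratio. Assume that some edge is reported. Let $A$ be the expected welfare of the rule, and let

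$$Z=\sum_{j}\sum_e2^j\mu^j_e=\frac12\sum_x\sum_j2^j\ell^j_x>0.$$

Optimal edges: Let $O$ be an optimal matching consisting of reported edges. A product of numbers $a_s\in[0,1]$ is at least $1-\sum_s(1-a_s)$. So Lemma 3.6 and (4) give

$$250A\ge\sum_{e=xy\in O}w_e\sum_jh_j(w_e)\big(1-(1+\gamma)(L^j_x+L^j_y)\big).$$

We have $k(1-r_{i+1}(k))\le2^i$ for all $k\ge0$. This is clear outside $[2^i,2^{i+1}]$, and inside that interval the left-hand side equals $k(2-k/2^i)\le 2^i$. Therefore

$$w_e\sum_jh_j(w_e)L^j_x=\sum_i\ell^i_x\,w_e\big(1-r_{i+1}(w_e)\big)\le\sum_i2^i\ell^i_x.$$

Each node lies in at most one edge of $O$, and $\sum_jh_j(w_e)=1$ for reported edges. It follows that

$$250A\ge\mathrm{opt}(P)-2(1+\gamma)Z.\tag{6}$$

All edges: By (1) and Lemma 3.6,

$$250A\ge\frac1{2\lambda}\sum_j\sum_{e=xy}2^j\mu^j_e\exp\big(-\gamma(L^j_x+L^j_y)\big).$$

Using $\ell^j_x<1$, we obtain

$$\sum_j\sum_{e=xy}2^j\mu^j_e(L^j_x+L^j_y)=\sum_x\sum_j2^j\ell^j_xL^j_x\le\sum_x\sum_i\ell^i_x\sum_{j\le i}2^j\le4Z.$$

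Jensen's inequality with weights $2^j\mu^j_e/Z$ now yields

$$250A\ge\frac{Z}{2\lambda}\exp(-4\gamma).\tag{7}$$

Eliminating $Z$ from (6) and (7) gives

$$\mathrm{opt}(P)\le250\big(1+4\lambda(1+\gamma)\exp(4\gamma)\big)A\le250\cdot1.54\,A\le400A.\qquad∎$$

## 4 Lower Bounds

We now consider three ways in which one might hope to strengthen Theorem 3.1. First, the ratio cannot approach $1$, even under the weaker incentive notion.

**Proposition 4.1.** *For $n\ge3$, every rule on $K_4$ that is strategyproof in expectation has ratio at least $3/2$.*

*Proof.* Averaging over all permutations of nodes and voters preserves strategyproofness and does not increase the ratio, so assume that the rule is symmetric. Let the nodes be $a,b,c,d$. Voters $1$ and $2$ report $\{ac\}$ and $\{bc\}$, and voters $4,\dots,n$ report nothing.

If voter $3$ reports $\{ab\}$, the three reported edges form a triangle, so $ab$ is selected with probability at most $1/3$. The same bound holds if voter $3$ reports $\{ab,cd\}$, since otherwise a voter who prefers $\{ab\}$ would submit that ballot. In the second profile, $\{ab,cd\}$ is the only matching with welfare $2$. The expected welfare is therefore at most $4/3$. ∎

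Second, the theorem does not extend to general hypergraphs, where a matching is a set of disjoint hyperedges.

**Proposition 4.2.** *For matchings in hypergraphs of unbounded rank, the best ratio of a rule that is strategyproof in expectation is exactly $n$.*

*Proof.* Returning the ballot of a random voter is strategyproof and yields expected welfare at least $\sum_v|P(v)|/n\ge\mathrm{opt}(P)/n$.

Construction: For $n\ge2$, take classes $E_1,\dots,E_n$ of $k$ hyperedges each. Give each pair of hyperedges from different classes its own common node. The matchings are then exactly the subsets of single classes.

Correctness: Let each voter $i$ independently report one uniformly random hyperedge of $E_i$. At most one reported hyperedge is selected. Hence there are a voter $i$ and fixed ballots of the others such that

$$\sum_{e\in E_i}\Pr\big[e\text{ is selected when }i\text{ reports }\{e\}\big]\le k/n.$$

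By strategyproofness, no $e\in E_i$ is more likely to be selected under the ballot $E_i$ than under $\{e\}$. If $i$ reports $E_i$, the expected welfare is thus at most $k/n+1$, while the optimum is $k$. Now let $k\to\infty$. ∎

Third, the congestion rule mixes anonymous deterministic rules, but no single rule of this kind has a bounded ratio.

**Theorem 4.3 (★).** *Let $n\ge2$, $k\ge1$ and $m=4k^2$. Every anonymous deterministic edge-wise strategyproof rule on $K_{m,m}$ has ratio at least $k/2$.*

*Proof sketch.* When two voters report adjacent edges and all other ballots are empty, one of the two edges loses regardless of what else these voters report. This defines a tournament at each node. We find a path of $k$ edges in which every edge loses to the next, an analogue of the increasing paths of Graham and Kleitman (1973). If the two voters report its edges alternately, only the last edge can be selected. ∎

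## 5 Maximal Matchings

The congestion rule discards many edges that it could add. We call a rule *maximal* if no reported edge can ever be added to its outcome. This includes every rule that always returns a maximal matching of $G$.

*Serial dictatorship* processes the voters in a fixed order and adds every edge of the current ballot that is compatible with the edges chosen so far. It then extends the result to a maximal matching of $G$ in a fixed way.

**Proposition 5.1.** *Serial dictatorship is maximal and edge-wise strategyproof. Its ratio is at most $2n$ for every order, and at most $\sqrt{2n}$ for a uniformly random order.*

*Proof.* If an edge on the ballot of $v$ is not selected, then it is adjacent to an edge chosen before the turn of $v$. No report of $v$ can change that, so the rule is edge-wise strategyproof.

Let $O$ be an optimal matching of reported edges and $A$ the expected welfare. Before the final extension, the outcome is maximal among the reported edges. Thus $A\ge|O|/2\ge\mathrm{opt}(P)/(2n)$. The first ballot is selected entirely, so a random order also gives $A\ge\sum_ew_e^2/n$. By the Cauchy–Schwarz inequality, $\mathrm{opt}(P)^2\le|O|\sum_{e\in O}w_e^2\le2nA^2$. ∎

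To prove matching lower bounds, we work on $K_{m,m}$ and use only perfect matchings as ballots. Partition the edges into $m$ perfect matchings, called *factors*. We fix $m$ voters who report one factor each and call the other voters *free*. Every edge is now reported, so a maximal rule always returns a perfect matching.

Let $F$ be deterministic, maximal and edge-wise strategyproof. For a nonempty set $T$ of free voters, the *menu* $H_T(P)$ is the graph of all edges that are selected for some choice of ballots of $T$, with the other ballots as in $P$. It does not depend on the ballots that $T$ casts in $P$. We write $H_v(P)$ when $T=\{v\}$.

We use the following theorem of Sumner (1979): *a connected graph in which every matching extends to a perfect matching is $K_{2r}$ or $K_{r,r}$ for some $r\ge1$.*

**Lemma 5.2 (★).** *Fix the ballots outside $T$.*

1. *An edge of $H_T(P)$ is selected whenever all members of $T$ report it.*
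2. *Every component of $H_T(P)$ is some $K_{r,r}$, which we call a block of size $r$.*
3. *Every block $Q$ of size at least $3$ has a dictator $v\in T$: each edge of $Q$ reported by $v$ is selected, whatever the rest of $T$ reports. In particular, $Q\subseteq H_v(P)$.*

*Proof of (1) and (2).* For (1), start from ballots at which the edge is selected and change them one by one. For (2), extend any matching of $H_T(P)$ to a perfect matching of $K_{m,m}$, and let all of $T$ report it. By (1), the outcome is a perfect matching of $H_T(P)$ that contains the given matching. Sumner's theorem now applies to each component, and each component is bipartite. ∎

Apart from blocks of size at most $2$, a coalition can thus obtain only what one of its members could obtain alone. Agreement among many voters earns them little.

**Theorem 5.3.** *Let $n\ge6$. There are complete bipartite graphs on which the following hold, even if all ballots are perfect matchings.*

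1. *Every maximal, universally edge-wise strategyproof rule has ratio at least $\sqrt n/8$.*
2. *Every maximal, deterministic, edge-wise strategyproof rule has ratio at least $(n-4)/2$.*

*Proof.* (1) Construction: Let $m=\lfloor n/2\rfloor+1$. There are $s=n-m\le m-1$ free voters. Put $t=\lfloor\sqrt s\rfloor$. Choose the ballots of the free voters and one further factor $B$ as $s+1$ distinct factors, uniformly at random, and call the resulting profile $P$. Independently, choose a uniformly random set $T$ of $t$ free voters. Let $P'$ be the profile in which the members of $T$ report $B$ instead.

Correctness: In $P'$, the edges of $B$ have support $t+1$ and all other edges have support at most $2$. So $\mathrm{opt}(P')\ge(t+1)m$, while the welfare of a deterministic rule $F$ as above is at most

$$2m+t\,|H_T(P)\cap B|.$$

Blocks of size at most $2$ contain at most $2m$ edges in total. Given $T$ and the ballots outside $T$, the factor $B$ is uniform among at least $t+1$ disjoint factors. In expectation, these blocks therefore contain at most $2m/(t+1)$ edges of $B$.

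By Lemma 5.2(3), the larger blocks lie in $\bigcup_{v\in T}H_v(P)$. Given the ballots of everyone but $v$, the factors $B$ and $P(v)$ have the same distribution. Together with Lemma 5.2(1), this gives

$$\mathbb E|H_v(P)\cap B|=\mathbb E|H_v(P)\cap P(v)|\le\mathbb E|F(P)\cap P(v)|.$$

The free ballots in $P$ are disjoint, so the right-hand sides sum to at most $m$ over all free voters. Each free voter belongs to $T$ with probability $t/s$, independently of $P$ and $B$. The expected welfare of $F$ on $P'$ is thus at most

$$2m+t\left(\frac{2m}{t+1}+\frac{tm}{s}\right)\le5m.$$

The same bound holds for any lottery over such rules. Since $(t+1)^2\ge s+1\ge n/2$, the ratio is at least $(t+1)/5\ge\sqrt n/8$.

(2) Let $m=4$, and let $T$ consist of all $n-4$ free voters. Number each side from $1$ to $4$ so that every block occupies the same interval on both sides. Let $I$ match $i$ to $i$, and let $B$ match $i$ to $i+2$ modulo $4$. Blocks of size at most $2$ contain no edge of $B$, and there is at most one larger block. Let $v$ be its dictator, or any free voter if there is no such block.

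If $v$ reports $I$ and all other free voters report $B$, then no edge of $B$ is selected. The welfare is at most $8$, while $w(B)=4(n-4)$. ∎

## 6 Conclusion

In voting on matchings, truthful ballots can be had at the cost of a constant factor in welfare, even if voters see the coin flips and value their edges unequally. Under this incentive guarantee, insisting on maximal outcomes raises the cost to $\Theta(\sqrt n)$.

We have not optimized the constant $400$, and the guarantee of random serial dictatorship is better for fewer than $80{,}000$ equally weighted voters. The best constant remains open. We also do not know whether a deterministic rule that is not anonymous can achieve a constant ratio. Finally, Theorems 4.3 and 5.3 rely on edge-wise strategyproofness. It would be interesting to know whether a maximal rule can beat $\sqrt n$ if it only has to be strategyproof in expectation.

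## A Full Proofs

### A.1 Social Welfare

*Proof of Lemma 3.3.* Iterate $\Phi$ in logarithmic coordinates, starting from $0$ and staying in the box $[0,\ln(n+1)]$. Evaluate each step with error at most $\tau=2^{-J}/(10^4(n+1))$. After $s$ steps, the distance to the fixed point is at most

$$\Big(1-\frac1{n+1}\Big)^s\ln(n+1)+(n+1)\tau.$$

So $O(n(J+\log(n+1)))$ steps determine every $\ln q^j_x$ up to $2^{-J}/5000$.

For $f=xy$, add the values for $x$ and $y$, and let $p^j_f$ be the maximum of these sums over all levels $i\ge j$. The exact values are nonincreasing in the level, so the error is at most $2^{-J}/2500$. This proves (1) and (2). By Lemma 3.2, changing the ballot of $v$ changes $p^j_f$ by at most

$$4\lambda\alpha_v2^{-j}+\frac{2^{-J}}{1250}\le\Big(\frac4{65}+\frac1{1250}\Big)\alpha_v2^{-j}\le\varepsilon_j\alpha_v.\qquad∎$$

*Running time in Theorem 3.1.* The rule computes prices for at most $|E|$ profiles $P^{-e}$. Rounding $\theta_e$ up to a multiple of $2^{-J-1}$ changes no level, so $J$ random bits suffice for $\theta_e$.

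For $\xi_e$, let $N$ be the smallest power of two that is at least $10^5(n+1)^2$. Draw $U$ uniformly from $\{1/N,2/N,\dots,1\}$, and compute a rational $\xi_e\in[-\ln U-0.001,\,-\ln U]$. For $t\ge0$, we have

$$\exp(-t-0.001)-1/N\le\Pr[\xi_e\ge t]\le\exp(-t).$$

This implies (5), because $\exp(t)\le404(n+1)^2$ in the range considered there. Lemma 3.5 holds for all values of the draws, so this implementation is exactly strategyproof. ∎

### A.2 Lower Bounds

The two remaining proofs use the following fact.

**Observation A.1.** *Let $F$ be deterministic and edge-wise strategyproof, let $e$ and $f$ be adjacent, and let $S$ and $S'$ be disjoint sets of voters. Fix all other ballots, and consider the profiles in which everyone in $S$ reports $e$ and everyone in $S'$ reports $f$. At least one of $e$ and $f$ is selected in none of these profiles.*

*Proof.* Suppose that $e$ is selected at $P$ and $f$ at $P'$. Take the ballots of $S$ from $P'$ and those of $S'$ from $P$. This profile arises from $P$ by switches to ballots containing $e$, and from $P'$ by switches to ballots containing $f$. Both edges are then selected, a contradiction. ∎

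*Proof of Theorem 4.3.* Let all ballots except those of two voters be empty. Consider adjacent edges $e$ and $f$. By Observation A.1 and anonymity, one of them is never selected when one voter reports $e$ and the other reports $f$. Fix such an edge and say that the other edge *stops* it. This defines a tournament on the edges at each node.

Construction: Let $E_0=E$. Let $E_{s+1}$ consist of the edges of $E_s$ that are stopped, at each of their endpoints, by at least $k$ edges of $E_s$. In a tournament, at most $2k-1$ elements have in-degree below $k$, since any $2k$ elements induce average in-degree $k-1/2$. Each step therefore removes at most $2m(2k-1)$ edges. As $|E_0|=m^2=4k^2m$, the set $E_{k-1}$ is nonempty.

Pick $e_1\in E_{k-1}$. Suppose that we have a path $e_1,\dots,e_i$ with $i<k$ and $e_i\in E_{k-i}$. At its last node, at least $k$ edges of $E_{k-i-1}$ stop $e_i$. At most $i$ of them lead back into the path, so one of them extends it. We obtain a path $e_1,\dots,e_k$ in which $e_{i+1}$ stops $e_i$ for all $i<k$.

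Correctness: Let one voter report the odd edges of the path and the other the even edges. No reported edge other than $e_k$ can be selected. The welfare is at most $1$, while the optimum is at least $k/2$. ∎

### A.3 Maximal Matchings

*Proof of Lemma 5.2(3).* Every outcome restricts to a perfect matching of $Q$. When a voter is said to report a perfect matching of $Q$, we complete the ballot by a fixed perfect matching of the other nodes.

Call a nonempty set $S\subseteq T$ *decisive* if every edge of $Q$ reported by all of $S$ is selected, for all choices of ballots of $T$. By part (1), $T$ is decisive.

*Step 1: If $T$ is partitioned into nonempty sets $S$ and $S'$, then one of them is decisive.*

Let $e$ and $f$ be adjacent edges of $Q$, and consider the profiles in which all of $S$ report $e$ and all of $S'$ report $f$. In one such profile, $S$ reports $B$ and $S'$ reports $B'$, where $B$ and $B'$ are perfect matchings of $Q$ that differ only on a $4$-cycle through $e$ and $f$. By part (1), their common edges are selected, so the outcome on $Q$ is $B$ or $B'$. Together with Observation A.1, this shows that exactly one of $e$ and $f$ is ever selected in these profiles. Put $d(e,f)=S$ if it is $e$, and $d(e,f)=S'$ otherwise.

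If $f$ and $f'$ meet $e$ at different endpoints, then the three edges lie on a $4$-cycle of $Q$, and the profile above shows that $d(e,f)=d(e,f')$. Two edges at the same endpoint of $e$ can both be compared with an edge at the other endpoint. Hence $d(e,f)$ does not depend on $f$. By symmetry, it does not depend on $e$ when $f$ is fixed.

Write $d(e,f)=\varphi(e)=\psi(f)$. Since $Q$ has size at least $3$, any adjacent edges $e$ and $e'$ have a third edge $f$ at their common node. Thus $\varphi(e)=\psi(f)=\varphi(e')$. As $Q$ is connected, $d$ is constant, and we may assume that its value is $S$.

Suppose that in some profile all of $S$ report an edge $e$ of $Q$ that is not selected. Let them all switch to one perfect matching of $Q$ containing $e$. The edge remains unselected, since otherwise switching back would keep it selected. The outcome now contains an edge $f$ of $Q$ adjacent to $e$. Let all of $S'$ switch to a perfect matching of $Q$ containing $f$. Then $f$ stays selected, which contradicts $d(e,f)=S$. So $S$ is decisive.

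*Step 2: Every minimal decisive set is a singleton.*

Otherwise, split a minimal decisive set into nonempty parts $S_1$ and $S_2$, and let $S_3$ be the rest of $T$. Neither $S_1$ nor $S_2$ is decisive. By Step 1, the union of any two of $S_1,S_2,S_3$ is therefore decisive.

Choose perfect matchings $B_1,B_2,B_3$ of $Q$ that partition the edges of some subgraph $K\cong K_{3,3}$ and agree elsewhere. Let $\hat P$ be the profile in which $S_i$ reports $B_i$. By switching to $B_2$ or to $B_3$, the set $S_1$ can have that matching selected. So $H_{S_1}(\hat P)$ contains the $6$-cycle $(B_2\cup B_3)\cap K$. By part (2) it contains all of $K$, and by part (1) the edges of $B_1\cap K$ are selected at $\hat P$. The same argument for $S_2$ shows that the edges of $B_2\cap K$ are selected at $\hat P$, which is impossible.

The only member of a minimal decisive set is the required dictator. ∎
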